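# Zero-Shot Diffusion Samplers Amplify Weak Correlations: A Sharp Law for the Bias of DDNM

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot diffusion samplers such as DDNM drive $p$ observed coordinates to a measurement $y$ and leave the other $d-p$ coordinates to the unconditional score. They stay biased even with exact scores and infinitely many steps. Liang, Ju, Liang and Shroff bounded this bias by a quadratic function of $y$ whose coefficient grows polynomially in the condition number $\kappa$ of the prior. We determine the optimal coefficient for weakly correlated Gaussian priors. Let $\rho$ bound the canonical correlation between the observed and hidden blocks, and put

$$N=\min\{p,\ d-p,\ \log\kappa\},\qquad \theta=\min\Big\{\frac\pi2,\ \frac{\rho}{\pi}\log N\Big\}.$$

In standardized units, the worst-case coefficient of $\|y\|^2/2$ in the KL bias is $(\sin\theta+O(\rho))^2$. The polynomial dependence on $\kappa$ can therefore be improved to $(\log\log\kappa)^2$, and no further. The worst-case response of the output to $y$ has arctangent $\theta+O(\rho)$, although the response of the true posterior is at most $\rho$. Near $N=e^{\pi^2/(2\rho)}$ the sampler becomes unstable. However small $\rho$ is, DDNM can then create a correlation of about $1/\sqrt2$ and inflate a variance by a factor exponential in the dimension.

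## 1 Introduction

A diffusion model trained on clean data can be reused for inverse problems without further training. The simplest method treats the two parts of the signal separately: the observed part is steered to the measurement, and the hidden part follows the pretrained score. The Denoising Diffusion Null-space Model (DDNM) [2] is the standard example.

The hidden part then follows the wrong score, so the sampler is biased. Liang, Ju, Liang and Shroff [1] bounded the bias by the accumulated score mismatch and proposed a variant for noisy measurements, BO-DDNM. A distinctive feature of their theory is that it treats each *fixed* measurement $y$. For a Gaussian prior with covariance $\Sigma$, and for mixtures with that common covariance, their bound grows quadratically in $y$. The coefficient is the squared cross-covariance of the two blocks divided by powers of the smallest eigenvalues [1, Propositions 1 and 2]. They interpret this factor as the effect of correlation.

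This suggests a natural improvement: replace the factor by the squared canonical correlation $\rho^2$, with no dependence on conditioning. Two facts support the idea. The bias averaged over $y$ is controlled by mutual information [3], which depends only on the canonical correlations. Also, the trivial sampler that ignores $y$ already has coefficient $\rho^2$.

In this paper we show that this improvement is false, and we find the best one that is true. DDNM resolves the signal scale by scale. Weak correlations between different scales can add up coherently along the way, and the sampler then responds to the measurement much more strongly than the posterior does.

### 1.1 Our Contributions

**Optimal Dependence on the Conditioning:** For every Gaussian prior with small canonical correlation, the coefficient of the squared standardized measurement is at most $\frac12(\sin\theta+C\rho)^2$ (Theorem 1). This is $O(\rho^2(1+\log\log\kappa)^2)$, where the bound in [1] is polynomial in $\kappa$.

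**A Matching Example:** For every $p$, $d$ and $\kappa$, an explicit prior attains this bound up to the $C\rho$ term (Theorem 2). The iterated logarithm, the sine and the constant $1/\pi$ are all sharp. At a given measurement, DDNM can be worse than ignoring the measurement by an arbitrarily large factor.

**Instability at Arbitrarily Weak Correlation:** Beyond the critical size $e^{\pi^2/(2\rho)}$, the worst-case response grows exponentially in $N$. We determine the exponent up to factors of $\log(1/\rho)$ (Theorem 3). The instability affects typical measurements, BO-DDNM at every noise level, and every sampler that overwrites the observed block by $y$ plus independent noise.

### 1.2 Related Work

**Zero-Shot Samplers:** Trippe et al. [4] showed that overwriting the observed coordinates leaves an irreducible error. The closest works to ours are [1] and Aghapour, Bayraktar and Cohen [3]. The latter bound the path-space error, averaged over $y$, by a conditional mutual information. The $y$-independent term of our Theorem 1 is obtained by their idea. Score mismatch in discrete diffusion is treated in [5], and a Feynman–Kac description of guidance bias is given in [6]. The lower bounds of [7, 8] concern computational hardness for non-Gaussian priors. We know of no earlier sharp bound on the dependence on $y$.

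**Gaussian Priors:** Pierret and Galerne [9] compute the exact error of several guidance methods for a given Gaussian prior. Thaker, Goyal and Vidal [10] analyze the approximation error frequency by frequency. We instead take the worst case over covariances, and our effect comes from coupling between different scales.

**Triangular Factorization:** Several of our tools are classical. We use the stochastic localization form of the reverse process [11], the view of diffusion as autoregression over scales [12], and the causal factorization of Gaussian processes [13, 14]. Triangular truncation of $n\times n$ matrices has norm of order $\log n$ [15], with leading constant $1/\pi$ [16, 17]. The same logarithm appears in perturbation bounds for Cholesky factors [18, 19], and spectral factorization is known to be discontinuous in the uniform norm [20]. Our example is built from the standard extremal function for these phenomena, the conformal map of a disc onto a strip. What we add is the reduction of DDNM to a rotation angle of the causal factor, the sharp bounds on that angle, and the resulting instability.

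## 2 Problem Setup

### 2.1 Gaussian Priors and Linear Conditional Models

Let $X=(Y,Z)\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, where $Y\in\mathbb R^p$ is observed, $Z\in\mathbb R^{d-p}$ is hidden and $1\le p<d$. The measurement is $y=Y+\sigma_y\zeta$, with $\zeta$ an independent standard Gaussian vector. Until Section 4.2 we take $\sigma_y=0$. In that case any measurement matrix of rank $p$ reduces to this form by a rotation. Put

$$R=\Sigma_{zz}^{-1/2}\Sigma_{zy}\Sigma_{yy}^{-1/2},\qquad \bar y=\Sigma_{yy}^{-1/2}y .$$

Then $\|R\|$ is the largest canonical correlation of $Y$ and $Z$. The posterior of $Z$ is $Q_y=\mathcal N(\Sigma_{zy}\Sigma_{yy}^{-1}y,\Sigma_{z|y})$, where $\Sigma_{z|y}=\Sigma_{zz}-\Sigma_{zy}\Sigma_{yy}^{-1}\Sigma_{yz}$.

### 2.2 Zero-Shot Conditional Samplers

**Reverse Process:** With $\bar\alpha_t=\prod_{i\le t}\alpha_i$, the sampler of [1] is

$$x_{t-1}=\alpha_t^{-1/2}\big(x_t+(1-\alpha_t)v_t(x_t)\big)+\mathcal N\big(0,\tfrac{1-\alpha_t}{\alpha_t}I\big).$$

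The hidden block of $v_t$ is that of the unconditional score. Its observed block is $(\sqrt{\bar\alpha_t}\,y-x_t^y)/(\bar\alpha_t\sigma_y^2+1-\bar\alpha_t)$. This is BO-DDNM, and it equals DDNM when $\sigma_y=0$.

Put $\tilde x=x_t/\sqrt{\bar\alpha_t}$ and $\tau=(1-\bar\alpha_t)/\bar\alpha_t$. The recursion becomes the Euler–Maruyama scheme, in decreasing $\tau$, for the diffusion with unit noise and drift

$$\Big(\frac{y-\tilde x^y}{\sigma_y^2+\tau},\ -[(\Sigma+\tau I)^{-1}\tilde x]_z\Big).$$

Since we are interested in the asymptotic bias, we study this diffusion itself. For $\sigma_y=0$, the substitution $s=1/\tau$, $u_s=s\tilde x$ gives

$$u^y_s=sy+B^y_s,\qquad du^z_s=[K_su_s]_z\,ds+dB^z_s,\qquad u_0=0,\qquad K_s=(\Sigma^{-1}+sI)^{-1},\tag{1}$$

where $B$ is a standard Brownian motion. The output is $\widehat Z=\lim_{s\to\infty}u_s^z/s$. By Lemma 1 below, the limit exists and has a Gaussian law $\widehat P_y=\mathcal N(My,V)$, with $M$ and $V$ independent of $y$.

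**Performance Metrics:** The bias is $D(y)=\mathrm{KL}(Q_y\|\widehat P_y)$. With $\bar M=\Sigma_{zz}^{-1/2}M\Sigma_{yy}^{1/2}$ and $\bar V=\Sigma_{zz}^{-1/2}V\Sigma_{zz}^{-1/2}$,

$$D(y)=D(0)+\tfrac12\big\|\bar V^{-1/2}(\bar M-R)\bar y\big\|^2.\tag{2}$$

We define the *slope* and the *gain* of the sampler as

$$\mathsf b(\Sigma)=\|\bar V^{-1/2}(\bar M-R)\|,\qquad \mathsf g(\Sigma)=\|\bar M\|.$$

Thus $\mathsf b^2/2$ is the best possible coefficient of $\|\bar y\|^2$ in any bound on the bias. An exact sampler has slope $0$ and gain $\|R\|$. The sampler that draws $Z$ from its prior has slope $\|R\|$ and gain $0$.

Finally, with $\tilde u_s=sX+B_s$, the continuous-time form of the accumulated mismatch $\mathcal W_{\rm bias}$ of [1] is

$$\mathcal W(y)=\int_0^\infty \mathbb E\Big[\big\|\mathbb E[Z|Y,\tilde u_s]-\mathbb E[Z|\tilde u_s]\big\|^2\ \Big|\ Y=y\Big]ds .$$

## 3 Sharp Dependence on the Conditioning

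### 3.1 Technical Assumptions

Throughout, $c$, $C$ and $\rho_0$ are positive universal constants, and $\rho_0$ is sufficiently small. Fix $0<\rho\le\rho_0$ and $\kappa\in[e,\infty]$.

**Assumption 1 (Weak Correlation).** $\|R\|\le\rho$.

**Assumption 2 (Condition Number).** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

Taking $\kappa=\infty$ removes the second assumption. Define

$$N=\min\{p,\ d-p,\ \log\kappa\},\qquad \theta=\min\Big\{\frac\pi2,\ \frac\rho\pi\log N\Big\},\qquad N_\rho=e^{\pi^2/(2\rho)}.$$

The number $N$ counts the scales at which the two blocks can interact. We have $\theta=\pi/2$ exactly when $N\ge N_\rho$. We write $\mathsf b^*$ and $\mathsf g^*$ for the suprema of $\mathsf b$ and $\mathsf g$ under the two assumptions.

### 3.2 Upper and Lower Bounds

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, for every $y\in\mathbb R^p$,*

$$D(y)\le\tfrac12\mathcal W(y)\le \mathrm{MI}(Y;Z)+\tfrac12(\sin\theta+C\rho)^2\|\bar y\|^2,$$

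*where the mutual information satisfies $\mathrm{MI}(Y;Z)\le\rho^2\min\{p,d-p\}$. Moreover,*

$$\mathsf b(\Sigma)\le\sin\theta+C\rho,\qquad \arctan\mathsf g(\Sigma)\le\theta+C\rho.$$

For comparison, normalize $\lambda_{\min}(\Sigma)=1$. The coefficient of $\|\bar y\|^2$ given by [1, Proposition 2] is then of order $\|\Sigma_{zy}\|^2\|\Sigma_{yy}\|$, which can be of order $\rho^2\kappa^3$. Theorem 1 replaces it by $O(\rho^2(1+\log\log\kappa)^2)$, and by $O(\rho^2(1+\log p)^2)$ for every $\kappa$.

**Theorem 2 (Lower Bound).** *For all $p$, $d$, $\kappa$ and $\rho$ as above, some $\Sigma$ satisfying Assumptions 1 and 2 has*

$$\mathsf b(\Sigma)\ge\sin\theta-C\rho,\qquad \arctan\mathsf g(\Sigma)\ge\theta-C\rho.$$

Together, the theorems give, uniformly in $p$, $d$ and $\kappa$,

$$\boxed{\ \mathsf b^*=\sin\theta+O(\rho),\qquad \arctan\mathsf g^*=\theta+O(\rho).\ }\tag{3}$$

As $\rho\to0$ there are three regimes.

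| Regime | Slope $\mathsf b^*$ | Gain $\mathsf g^*$ |
|---|---|---|
| $1\ll\log N\ll1/\rho$ | $\sim\frac\rho\pi\log N$ | $\sim\frac\rho\pi\log N$ |
| $\theta\in(0,\pi/2)$ fixed | $\to\sin\theta$ | $\to\tan\theta$ |
| $N\ge N_\rho$ | $\to1$ | $\to\infty$ (see Theorem 3) |

Theorem 2 concerns the law of the output, so no refinement of the analysis can avoid it. In the last regime, take $\bar y$ in the worst direction, with its typical squared length $\|\bar y\|^2=p$. Then $D(y)\ge(\frac12-C\rho)p$. Ignoring this same measurement costs at most $\frac32\rho^2p$.

**Remark 1.** The Gaussian calculations in [1] let the hidden block of the target keep its prior law. This agrees with the Bayes posterior only when $\Sigma_{zy}=0$, and we use the Bayes posterior. The choice does not affect (3). Using their target deletes $R$ from the definition of $\mathsf b$, which changes $\mathsf b$ by $O(\rho)$ because $\bar V\succeq(1-\rho)I$ by (11) below.

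## 4 Instability of Zero-Shot Samplers

### 4.1 Beyond the Critical Size

The tangent has a pole at $N=N_\rho$. The next theorem describes what happens past it.

**Theorem 3 (Exponential Instability).** *For all $p$, $d$, $\kappa$ and $\rho$ as above,*

$$\frac{c}{\log(1/\rho)}\cdot\frac N{N_\rho}-C\ \le\ \log(1+\mathsf g^*)\ \le\ C\log(1/\rho)\Big(1+\frac N{N_\rho}\Big).$$

*If $\kappa=\infty$, the lower bound improves to $N/(eN_\rho)-C$.*

For each fixed $\rho$, the gain can thus be exponential in the dimension and a positive power of $\kappa$. This does not require an adversarial measurement.

**Corollary 1 (Typical Measurements).** *Draw $Y$ from the prior and run DDNM with $y=Y$.*

1. *The supremum, under Assumptions 1 and 2, of the largest canonical correlation of $Y$ and $\widehat Z$ is $\sin\theta/\sqrt{1+\sin^2\theta}+O(\rho)$. For $N\ge N_\rho$ this is $1/\sqrt2+O(\rho)$.*
2. *Some linear functional of $\widehat Z$ has at least $\mathsf g^2$ times the variance that it has under the prior. If $\mathsf g\ge1$, then $\mathbb E\,\mathrm{KL}(\widehat P_Y\|Q_Y)\ge\frac12(\mathsf g^2-1-\log\mathsf g^2)$.*

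The forward divergence always satisfies $\mathbb ED(Y)\le\rho^2p$. The reverse divergence can be exponential in $p$ for the same prior. Forward KL guarantees such as those of [1, 3] therefore do not detect the instability.

### 4.2 Measurement Noise and Other Rectifications

**Proposition 1.**

1. *Suppose that the observed block of $\tilde x$ is replaced by $y+\varepsilon_\tau$, where the process $\varepsilon$ is generated independently of $y$, and that the output $\widehat Z_0$ for $y=0$ exists. Then the output for general $y$ is $My+\widehat Z_0$, with the same $M$ as for DDNM.*
2. *For $\sigma_y>0$, the KL divergence from the posterior of $X$ to the output law of BO-DDNM equals*

$$\mathrm{KL}\big(\mathrm{Law}(Y|y)\,\|\,\mathcal N(y,\sigma_y^2I)\big)+D_0+\tfrac12\big\|\bar V^{-1/2}(\bar M-R)\Sigma_{yy}^{-1/2}\,\mathbb E[Y|y]\big\|^2,$$

*where $D_0\ge0$ does not depend on $y$.*

By the first part, all our bounds on the gain apply to BO-DDNM at every noise level. In the second part, the first term involves only the observed block. The contribution of the hidden block obeys (3), with $\mathbb E[Y|y]$ in place of $y$.

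## 5 Proof Sketch of Theorems 1–3

The full proofs are in Appendices B–F.

**Step 1: Reducing the sampler to an angle (Lemma 1).** We first whiten the observed and hidden paths separately. A causal operator $U$, a continuous analogue of a Cholesky factor, then whitens them jointly. Weak correlation makes $U$ almost orthogonal, but it does not make $U$ close to the identity. DDNM solves only the hidden rows of the whitening equation.

If $U$ were a planar rotation by $\Theta$, the hidden row would read $-y\sin\Theta+z\cos\Theta=\text{noise}$. The output would have gain $\tan\Theta$ and standard deviation $\sec\Theta$, and hence slope $\sin\Theta$. The proof justifies this picture.

**Step 2: Bounding the angle (Lemma 2).** Time can be cut into $O(N)$ intervals, on each of which $U$ is within $O(\rho)$ of the identity. We deform the identity to $U$ through triangular operators. The rotation speed along the deformation is at most $\frac\rho\pi\log N+O(\rho)$.

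**Step 3: Attaining the angle (Lemma 3).** We place one observed and one hidden coordinate at each of $n$ geometric scales, and couple them by a triangular Toeplitz matrix that rotates at the maximal speed. Neighboring scales overlap in time. We show that the total effect of this overlap is $O(\rho)$, uniformly in $n$.

**Step 4: Passing the right angle (Lemma 4).** In the example, the hidden block of the factor has a symbol with a zero in the unit disc, at distance of order $1/N_\rho$ from the boundary. The zero survives causal perturbations and produces exponential growth.

## 6 Conclusion

We have determined how the bias of DDNM depends on the measurement for weakly correlated Gaussian priors. The hard priors must span very many scales, since instability requires $\log\kappa$ of order at least $N_\rho$. For small $\rho$ and moderate $\kappa$, Theorem 1 is therefore a stability guarantee.

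Our lower bounds apply to any class containing the Gaussians, including the mixtures of [1], but our upper bounds are proved only for Gaussians. Extending them to log-concave priors, treating $\rho$ near $1$, and removing the factors $\log(1/\rho)$ in Theorem 3 remain open.

# Appendix

## A Notations and Standard Facts

Norms are Euclidean, $L^2$ or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The angle between nonzero vectors satisfies the triangle inequality and $\angle(h,h')\le\pi\|h-h'\|/\|h\|$.

Let $\mathcal H=L^2((0,\infty);\mathbb R^d)=\mathcal H_y\oplus\mathcal H_z$. Subscripts $y,z$ denote the corresponding blocks of an operator, and $U^{-*}=(U^{-1})^*$. Let $P_{\mathcal I}$ be multiplication by the indicator of an interval $\mathcal I$. Put $P_s=P_{(0,s)}$ and $P_s^\perp=I-P_s$.

An operator $U$ is *causal* if $P_sUP_s^\perp=0$ for all $s$. It is then block lower triangular for every partition of time into intervals. If $U$ and $U^{-1}$ are causal, their compressions to any interval are inverse to each other.

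Besides Girsanov's theorem, we use two standard facts.

- **Volterra operators [21].** If a square-integrable kernel $k(s,t)$ is supported on $t<s$, the Neumann series for $(I+k)^{-1}$ converges in norm. In particular, the inverse exists and is causal.
- **Innovations [22].** If $u_s=sX+B_s$, with $X$ square-integrable and independent of $B$, then $u_s-\int_0^s\mathbb E[X|u_t]\,dt$ is a standard Brownian motion.

## B Proof of Theorem 1

### Step 1: The causal representation

Let $\Lambda=\Lambda_y\oplus\Lambda_z$ be any positive definite block diagonal matrix with $e^{-a}\Lambda\preceq\Sigma\preceq e^a\Lambda$, where $0<a\le1$. Put

$$\Gamma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\qquad F=\Gamma^{-1}-I,\qquad L_s=(\Lambda^{-1}+sI)^{-1},\qquad \Phi_s=\Lambda^{-1/2}L_s .$$

Since $\int_0^\infty\Phi_s^2\,ds=I$, the map $(Jv)(s)=\Phi_sv$ is an isometry $J=J_y\oplus J_z$ from $\mathbb R^d$ into $\mathcal H$. Define

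$$(Uh)_s=h_s+\int_0^sk(s,t)h_t\,dt,\qquad k(s,t)=K_s\Lambda^{-1/2}F\Phi_t .$$

Since $\int_0^\infty K_s^2\,ds=\Sigma$ and $\|F\|\le2a$,

$$\iint_{t<s}\|k(s,t)\|_F^2\,dt\,ds\le\operatorname{tr}(F\Gamma F)\le Ca^2\operatorname{rank}F.\tag{4}$$

Hence $U$ and $U_{zz}$ have causal inverses. Set

$$G=U_{zz}^{-1}U_{zy},\qquad\Theta=\arctan\|G\|.$$

We have $Uh\in\mathcal H_y$ exactly when $h_z=-Gh_y$. So $\Theta$ is the supremum of the angles that such vectors $h$ make with $\mathcal H_y$.

**Lemma 1.** *We have $U^*U=I+JFJ^*$, and in particular $\|U^{\pm1}\|\le e^{a/2}$. The output of (1) exists as a limit in $L^2$ and has law $\mathcal N(My,V)$, where*

$$\Lambda_z^{-1/2}M\Lambda_y^{1/2}=-J_z^*GJ_y,\tag{5}$$

$$\Lambda_z^{-1/2}V\Lambda_z^{-1/2}=J_z^*\big[U_{zz}^{-1}U_{zz}^{-*}+G(I-J_yJ_y^*)G^*\big]J_z.\tag{6}$$

The proof is in Appendix F.1. The operator $(UU^*)_{zz}=U_{zz}(I+GG^*)U_{zz}^*$ lies between $e^{-a}I$ and $e^aI$. Therefore

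$$e^{-a}(I+GG^*)\preceq U_{zz}^{-1}U_{zz}^{-*}\preceq e^a(I+GG^*).\tag{7}$$

Inverting the left inequality gives $U_{zy}^*U_{zy}=G^*U_{zz}^*U_{zz}G\preceq e^aG^*(I+GG^*)^{-1}G$. Thus

$$\|U_{zz}^{-1}\|\le e^{a/2}\sec\Theta,\qquad\|U_{zy}\|\le e^{a/2}\sin\Theta.\tag{8}$$

Next suppose that $[\lambda_-,\lambda_+]$ contains the spectra of $\Sigma$ and $\Lambda$. Put $\omega(s)^2=\min\{\lambda_+,\,1/s,\,1/(\lambda_-s^2)\}$. Both $\|\Phi_s\|$ and $\|K_s\Sigma^{-1/2}\|$ are at most $\omega(s)$, and $\|\Sigma^{1/2}\Lambda^{-1/2}\|\le e^{a/2}$. So $\|k(s,t)\|\le Ca\,\omega(s)\omega(t)$, and by Cauchy–Schwarz,

$$\|P_{\mathcal I}(U-I)P_{\mathcal I}\|\le Ca\int_{\mathcal I}\omega^2,\qquad \int_0^\infty\omega^2=2+\log\frac{\lambda_+}{\lambda_-}.\tag{9}$$

### Step 2: Partitioning time

For the rest of this appendix take $\Lambda=\Sigma_{yy}\oplus\Sigma_{zz}$ and $a=-\log(1-\rho)\le\rho+\rho^2$. Then

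$$\Gamma=\begin{pmatrix}I&R^\top\\R&I\end{pmatrix},\qquad\operatorname{rank}F\le2\min\{p,d-p\}.\tag{10}$$

The left sides of (5) and (6) are now $\bar M$ and $\bar V$. With (7), this gives

$$\mathsf g\le\tan\Theta,\qquad\bar V\succeq(1-\rho)I.\tag{11}$$

We claim that $(0,\infty)$ has a partition into $n\le4N$ intervals with $\|P_{\mathcal I}(U-I)P_{\mathcal I}\|\le Ca$ on each. One such partition cuts the $s$-integral in (4) into $\min\{p,d-p\}$ equal parts. Another cuts $\int\omega^2$ into $\lceil2+\log\kappa\rceil$ equal parts and uses (9), noting that the spectrum of $\Lambda$ lies between the extreme eigenvalues of $\Sigma$. We take the one with fewer intervals.

### Step 3: Bounding the angle

**Lemma 2.** *Let a real Hilbert space be an orthogonal sum of $n$ blocks. Suppose that $U$ and $U^{-1}$ are block lower triangular, that $\|U^{\pm1}\|\le e^{a/2}$ with $a\le1$, and that each diagonal block of $U$ is within $\eta$ of the identity. Then, for all $h\ne0$,*

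$$\angle(h,Uh)\le\frac a\pi\log n+C(a+\eta).$$

The proof is in Appendix F.2. Apply the lemma to the partition of Step 2 and to vectors $h$ with $Uh\in\mathcal H_y$. This gives $\Theta\le\frac a\pi\log N+Ca$. If $\theta<\pi/2$, then $(a-\rho)\log N\le\rho^2\log N\le C\rho$. If $\theta=\pi/2$, then $\Theta\le\theta$ trivially. In both cases

$$\Theta\le\theta+C\rho.\tag{12}$$

Together with (11), this proves the bound on the gain.

### Step 4: Bounding the accumulated mismatch

Given $Y=y$, the process $\tilde u$ solves (1) with the hidden drift replaced by $\mathbb E[Z|Y,\tilde u_s]$, by the innovations theorem. The sampler uses $[K_s\tilde u_s]_z=\mathbb E[Z|\tilde u_s]$. Both drifts are affine, so Girsanov's theorem applies on bounded time intervals. Data processing and lower semicontinuity of KL then give $D(y)\le\frac12\mathcal W(y)$.

Given $Y=y$, the covariance of the difference of the two drifts does not depend on $y$. Its mean is $[x-sK_sx]_z$, where $x=\mathbb E[X|Y=y]$. By (18) in Appendix F.1, applied to $u_s=sx$, we have $x-sK_sx=(UJ\Lambda^{-1/2}x)_s$. Since $\Lambda^{-1/2}x=(\bar y,R\bar y)$, (8) gives

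$$\mathcal W(y)=\mathcal W(0)+\|U_{zy}J_y\bar y+U_{zz}J_zR\bar y\|^2\le\mathcal W(0)+e^a(\sin\Theta+\rho)^2\|\bar y\|^2.\tag{13}$$

For the constant term we average over $y$, as in [3]. By the orthogonality of conditional expectations,

$$\begin{aligned}\mathcal W(0)\le\mathbb E\,\mathcal W(Y)&=\int_0^\infty\big[\mathrm{mmse}(Z|\tilde u_s)-\mathrm{mmse}(Z|Y,\tilde u_s)\big]ds\\&\le\int_0^\infty\operatorname{tr}\big[(\Sigma_{zz}^{-1}+sI)^{-1}-(\Sigma_{z|y}^{-1}+sI)^{-1}\big]ds=2\,\mathrm{MI}(Y;Z).\end{aligned}$$

The second inequality discards $\tilde u^y_s$ in the first minimum mean squared error. Finally,

$$\mathrm{MI}(Y;Z)=-\tfrac12\log\det(I-R^\top R)\le\rho^2\min\{p,d-p\}.$$

With (12) and (13), this proves the bound on $D(y)$. Letting $\|y\|\to\infty$ in (2) gives the bound on $\mathsf b$. ∎

## C Proof of Theorem 2

### Step 1: The prior

Fix $n\ge1$ and $r\ge e$, and put $\beta=\rho/\pi$. Let $S$ be the $n\times n$ lower shift, and set

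$$\ell(\zeta)=\log\frac{1+\zeta}{1-\zeta}=2\sum_{m\ge1\text{ odd}}\frac{\zeta^m}m,\qquad A=\ell(S),$$

$$U_\circ=\exp\begin{pmatrix}0&\beta A\\-\beta A&0\end{pmatrix}=\begin{pmatrix}\cos\beta A&\sin\beta A\\-\sin\beta A&\cos\beta A\end{pmatrix}.$$

The prior on $\mathbb R^n\times\mathbb R^n$ is

$$\Sigma=\Lambda^{1/2}(U_\circ^\top U_\circ)^{-1}\Lambda^{1/2},\qquad\Lambda_y=\Lambda_z=\operatorname{diag}(r^{-1},\dots,r^{-n}).\tag{14}$$

Write $A_\pm=(A\pm A^\top)/2$. The matrix $A_-$ is a finite section of the Toeplitz operator with symbol $2i\sum_{m\ge1\text{ odd}}\sin(mx)/m=\pm i\pi/2$. Hence $\|\beta A_-\|\le\rho/2$.

Let $U_\bullet$ be defined like $U_\circ$, with $A_+$ in place of $A$. Its generator is skew-symmetric and differs from that of $U_\circ$ by at most $\rho/2$ in norm. The Dyson series therefore gives

$$\|U_\circ^{\pm1}-U_\bullet^{\pm1}\|\le e^{\rho/2}-1,\qquad\|U_\circ^{\pm1}\|\le e^{\rho/2}.\tag{15}$$

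So $\Gamma=(U_\circ^\top U_\circ)^{-1}$ has spectrum in $[e^{-\rho},e^\rho]$, and Step 1 of Appendix B applies with this $\Lambda$ and $a=\rho$. The condition number of $\Sigma$ is at most $e^{2\rho}r^{n-1}\le r^n$.

The matrices $\Sigma$ and $\Gamma$ have the same canonical correlations. Choose $x$ in the observed block and $x'$ in the hidden block, both of unit $\Gamma$-norm, with $x^\top\Gamma x'=\|R\|$. Since $\|x+x'\|=\|x-x'\|$, we get $(1+\|R\|)/(1-\|R\|)\le e^{2\rho}$. Hence $\|R\|\le\tanh\rho\le\rho$.

If $n\le\min\{p,d-p\}$, we reach the required dimensions by adding independent coordinates of variance $\lambda_{\max}(\Sigma)$. Equation (1) decouples, so this changes none of $\|R\|$, the condition number, $\mathsf b$ and $\mathsf g$.

### Step 2: Identifying the causal factor

Put $\widehat U=I+J(U_\circ-I)J^*$.

**Lemma 3.** *For the prior (14), $\|U-\widehat U\|\le C\rho\,r^{-1/4}$, uniformly in $n$.*

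The proof is in Appendix F.3. Let $\Pi^\perp=I-JJ^*$. This projection annihilates $\widehat U-I$ on both sides, so $\Pi^\perp(U-I)$ and $(U-I)\Pi^\perp$ have norm at most $C\rho$. From the identities $G=U_{zy}-(U_{zz}-I)G$ and $G=U_{zz}^{-1}U_{zy}$, and from (8),

$$\|\Pi_z^\perp G\|+\|G\Pi_y^\perp\|\le C\rho\sec\Theta .$$

The right side of (5) therefore has norm at least $\tan\Theta-C\rho\sec\Theta$. The right side of (6) has norm at most $(1+C\rho)\sec^2\Theta$. Normalizing by $\Sigma_{yy},\Sigma_{zz}$ in place of $\Lambda_y,\Lambda_z$ changes each norm by a factor of at most $e^\rho$. Since $\mathsf b\ge(\mathsf g-\rho)/\|\bar V\|^{1/2}$, we obtain

$$\mathsf g\ge\tan\Theta-C\rho\sec\Theta,\qquad\mathsf b\ge\sin\Theta-C\rho.\tag{16}$$

The first inequality says that $\arctan\mathsf g$ is at least the argument of the point $(\cos\Theta,\sin\Theta-C\rho)$, which is $\Theta-O(\rho)$. It remains to choose $n$ and $r$ so that $\Theta\ge\theta-C\rho$.

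### Step 3: Attaining the angle

The entries of $A_+$ are $1/|j-k|$ when $j-k$ is odd, and zero otherwise. Let $\mu_n$ be its largest eigenvalue. The Rayleigh quotient of the all-ones vector and the largest row sum give

$$\log n-1\le2\sum_{m<n\text{ odd}}\frac{1-m/n}{m}\le\mu_n\le2\sum_{m<n\text{ odd}}\frac1m\le\log n+2.$$

Take $r=e$, and let $n$ be the largest integer in $[1,N]$ with $\varphi:=\beta\mu_n\le\pi/2$. It exists because $\mu_1=0$. Assumptions 1 and 2 then hold. If $n=\lfloor N\rfloor$, then $\mu_n\ge\log N-2$. Otherwise $\beta\mu_{n+1}>\pi/2$ and $\mu_{n+1}\le\mu_n+4$. In both cases $\varphi\ge\theta-4\beta$.

Let $v$ be a unit eigenvector for $\mu_n$, so that $U_\bullet^{-1}(v,0)=(v\cos\varphi,v\sin\varphi)$. Put $h=U^{-1}J(v,0)$, so that $Uh\in\mathcal H_y$. Since $\widehat U^{-1}J=JU_\circ^{-1}$, Lemma 3 and (15) give

$$\|h-J(v\cos\varphi,v\sin\varphi)\|\le C\rho.$$

Thus $h$ makes an angle of at least $\varphi-C\rho$ with $\mathcal H_y$, and $\Theta\ge\theta-C\rho$. ∎

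## D Proof of Theorem 3

### Step 1: Upper bound

Use $\Lambda$, $a$ and the partition from Step 2 of Appendix B. Let $n_0=\lfloor c_0e^{\pi^2/(2a)}\rfloor$, where the universal constant $c_0$ is so small that the bound of Lemma 2 for $n_0$ intervals is at most $\pi/2-a$. Since $1/a\ge1/\rho-1$ and $\rho\le\rho_0$, we have $n_0\ge cN_\rho$.

Merge the intervals into $m\le1+4N/n_0$ consecutive groups of at most $n_0$ intervals each. Lemma 2 applies to the compression of $U$ to each group. For $h\in\mathcal H_z$ supported in one group, it gives

$$\langle h,U_{zz}h\rangle\ge e^{-a/2}\sin a\,\|h\|^2 .$$

Write $U_{zz}=\Delta+E$, where $\Delta$ is the block diagonal part for the groups. Then $\|\Delta^{-1}\|\le C/a$ and $\|E\|\le2e^{a/2}$, and $E$ is strictly block lower triangular. Hence

$$\|U_{zz}^{-1}\|=\Big\|\sum_{j<m}(-\Delta^{-1}E)^j\Delta^{-1}\Big\|\le(C/a)^m .$$

The upper bound follows because $\mathsf g\le\|G\|\le e^{a/2}\|U_{zz}^{-1}\|$.

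### Step 2: Lower bound

**Lemma 4.** *If $T$ is an invertible lower triangular $n\times n$ matrix with $\|T-\cos\beta A\|\le\beta/20$, then*

$$10\|T^{-1}\|+5\ge\exp\frac{n}{eN_\rho}.$$

The proof is in Appendix F.4. Take the prior (14) with $r=(C_1/\rho)^4$, where $C_1$ is a large universal constant.

The $j$th column of $J_z$ is $\phi_je_j$, where $\phi_j(s)=r^{-j/2}/(1+r^{-j}s)$. The integral of $\phi_j^2$ outside $[r^{j-1/2},r^{j+1/2})$ is $2/(1+\sqrt r)$. Restrict each $\phi_j$ to this interval and renormalize it. This defines an isometry $\widetilde J$ with $\|\widetilde J-J_z\|\le Cr^{-1/4}$. By Lemma 3,

$$\big\|U_{zz}-I-\widetilde J(\cos\beta A-I)\widetilde J^*\big\|\le Cr^{-1/4}\le\beta/40 .$$

Split $\mathcal H_z$ into the range of $\widetilde J$ and its orthogonal complement. In this splitting, $U_{zz}$ is within $\eta=\beta/40$ of $(\cos\beta A)\oplus I$. Its Schur complement $T$ on the first summand therefore satisfies

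$$\|T-\cos\beta A\|\le\eta+\frac{\eta^2}{1-\eta}\le\frac\beta{20},\qquad T^{-1}=\widetilde J^*U_{zz}^{-1}\widetilde J.$$

The columns of $\widetilde J$ have disjoint, ordered supports, and $U_{zz}^{-1}$ is causal. So $T^{-1}$ is lower triangular, and hence so is $T$. By (16) and (8),

$$1+\mathsf g\ge\tfrac12\sec\Theta\ge c\|U_{zz}^{-1}\|\ge c\|T^{-1}\|.$$

Lemma 4 now gives

$$\log(1+\mathsf g)\ge\frac n{eN_\rho}-C.\tag{17}$$

Take $n=\lfloor N/\log r\rfloor$, so that $r^n\le\kappa$, and note that $\log r\le C\log(1/\rho)$. If $n=0$, the claimed bound is trivial. If $\kappa=\infty$, take $n=N$ instead. ∎

## E Remaining Proofs in Section 4

### E.1 Proof of Corollary 1

The standardized output has covariance $\bar V+\bar M\bar M^\top$, and its cross-covariance with $\Sigma_{yy}^{-1/2}Y$ is $\bar M$. The largest canonical correlation is therefore $x/\sqrt{1+x^2}$, where $x=\|\bar V^{-1/2}\bar M\|$. By (11), $x=\mathsf b+O(\rho)$. The first claim follows from (3).

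The variance claim holds because $\|\bar V+\bar M\bar M^\top\|\ge\mathsf g^2$. The quantity $\mathbb E\,\mathrm{KL}(\widehat P_Y\|Q_Y)$ is the divergence from the law of $(Y,\widehat Z)$ to that of $(Y,Z)$. Data processing through the linear functional gives the last claim. ∎

### E.2 Proof of Proposition 1

Run the sampler for $y$ and for $0$ with the same $\varepsilon$ and $B^z$. The difference $w_s$ of the hidden states solves $\dot w_s=[K_s(sy,w_s)]_z$ with $w_0=0$. This equation does not involve $\varepsilon$. For DDNM, Lemma 1 shows that $w_s/s\to My$, which proves the first part.

The observed block of BO-DDNM is the time reversal of $Y'+W_\tau$, where $Y'\sim\mathcal N(y,\sigma_y^2I)$ and $W$ is an independent Brownian motion. Given $Y'$, the hidden output thus has law $\widehat P_{Y'}$. Under the true posterior, $Z$ given $Y$ has law $Q_Y$. By the chain rule, the divergence equals

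$$\mathrm{KL}\big(\mathrm{Law}(Y|y)\,\|\,\mathcal N(y,\sigma_y^2I)\big)+\mathbb E[D(Y)\,|\,y].$$

Now use (2) and the fact that $\operatorname{Cov}(Y|y)$ does not depend on $y$. ∎

## F Auxiliary Lemmas and Proofs

### F.1 Proof of Lemma 1

We use the identities $\dot K_s=-K_s^2$, $\dot L_s=-L_s^2$ and $L_s-K_s=K_s(\Sigma^{-1}-\Lambda^{-1})L_s$. Given $h\in\mathcal H$, solve $\dot u=Lu+h$ with $u_0=0$. Then $L_su_s=\int_0^sL_th_t\,dt$, so $(L_s-K_s)u_s=\int_0^sk(s,t)h_t\,dt$. In other words,

$$h=\dot u-Lu\quad\Longrightarrow\quad Uh=\dot u-Ku.\tag{18}$$

We have $\|\dot u-Ku\|^2=\|\dot u\|^2-\frac d{ds}(u^\top Ku)$, and the same holds with $L$. Therefore

$$\int_0^s\big(\|(Uh)_t\|^2-\|h_t\|^2\big)dt=(K_su_s)^\top(\Sigma^{-1}-\Lambda^{-1})(L_su_s).$$

As $s\to\infty$, we have $L_su_s\to\Lambda^{1/2}J^*h$ and $K_sL_s^{-1}\to I$. The right side thus tends to $\langle J^*h,FJ^*h\rangle$, which proves $U^*U=I+JFJ^*$.

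Now let $u$ solve (1), and put $d\xi=du-Lu\,ds$. As above,

$$L_su_s=\int_0^sL_t\,d\xi_t,\qquad(L_s-K_s)u_s=\int_0^sk(s,t)\,d\xi_t.$$

The observed block is $d\xi^y=(J_y\Lambda_y^{-1/2}y)(s)\,ds+d\xi^0$. Here $\xi^0$ is a centered Gaussian process that depends only on $B^y$. If $y$ were drawn independently from $\mathcal N(0,\Lambda_y)$, then $\xi^y$ would be a standard Brownian motion, by the innovations theorem. Subtracting the variance contributed by $y$ shows that, for fixed $y$,

$$\int f\cdot d\xi^y\sim\mathcal N\big(\langle f,J_y\Lambda_y^{-1/2}y\rangle,\ \|f\|^2-\|J_y^*f\|^2\big),\qquad f\in\mathcal H_y.\tag{19}$$

The hidden equation reads $dB^z=d\xi^z+[(L-K)u]_z\,ds$. For $f\in\mathcal H_z$ of bounded support, stochastic Fubini gives

$$\int f\cdot dB^z=\int U_{zz}^*f\cdot d\xi^z+\int U_{zy}^*f\cdot d\xi^y .$$

Take $f=U_{zz}^{-*}P_sJ_zv$, which is supported in $(0,s)$ by causality. The first integral on the right is then $v^\top\Lambda_z^{-1/2}[L_su_s]_z$. Let $s\to\infty$. The other two integrals converge in $L^2$, and $sL_s\to I$. Hence $\widehat Z$ exists, and

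$$v^\top\Lambda_z^{-1/2}\widehat Z=\int U_{zz}^{-*}J_zv\cdot dB^z-\int G^*J_zv\cdot d\xi^y .$$

The two terms are independent and Gaussian, so (19) yields (5) and (6). ∎

### F.2 Proof of Lemma 2

For a block operator $\Xi$, define $\mathcal S(\Xi)_{jk}=\operatorname{sgn}(j-k)\,\Xi_{jk}$. We first prove the classical bound (cf. [17])

$$\|\mathcal S(\Xi)\|\le\Big(\frac2\pi\log n+\frac4\pi\Big)\|\Xi\|.\tag{20}$$

Let $t_j=(2j-1)\pi/n$ for $1\le j\le n$. For $m\ge1$,

$$\cot(t/2)\sin mt=1+2\sum_{0<k<m}\cos kt+\cos mt.$$

Also $\sum_j\cos kt_j=0$ for $0<k<n$. Hence

$$\operatorname{sgn}m=\frac1n\sum_{j=1}^n\cot(t_j/2)\sin(mt_j),\qquad|m|<n.$$

Multiplying each block $\Xi_{kl}$ by $e^{i(k-l)t}$ is a unitary conjugation on the complexified space. So multiplying it by $\sin((k-l)t)$ does not increase the norm. Now (20) follows from

$$\frac1n\sum_j|\cot(t_j/2)|\le\frac4\pi\sum_{j\le n/2}\frac1{2j-1}\le\frac4\pi\Big(1+\frac12\log n\Big).$$

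Put $\Xi=\log(U^*U)$, so that $\|\Xi\|\le a$. Solve

$$\dot O_t=\tfrac12\mathcal S(\Xi_t)O_t,\qquad\Xi_t=O_t\Xi O_t^*,\qquad O_0=I.$$

The generator is skew-symmetric, so $O_t$ is orthogonal and the solution exists on $[0,1]$. For a unit vector $h$, the curve $O_th$ lies on the sphere, and (20) bounds its speed. Thus

$$\angle(h,O_1h)\le\frac a\pi\log n+\frac{2a}\pi.\tag{21}$$

Let $U_t=O_te^{t\Xi/2}$. Then $\dot U_t=\frac12(\mathcal S(\Xi_t)+\Xi_t)U_t$. This generator is block lower triangular, and its diagonal blocks have norm at most $a/2$. So $U_1^{\pm1}$ are block lower triangular, with diagonal blocks within $e^{a/2}-1$ of the identity.

Since $U_1^*U_1=U^*U$, the operator $W=UU_1^{-1}$ is orthogonal. Both $W$ and $W^*=W^{-1}$ are block lower triangular, so $W$ is block diagonal. It is therefore the product of the diagonal parts of $U$ and $U_1^{-1}$, and $\|W-I\|\le C(a+\eta)$.

In the factorization $U=WO_1e^{\Xi/2}$, the two outer factors turn any vector by at most $C(a+\eta)$. The middle factor is controlled by (21). ∎

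### F.3 Proof of Lemma 3

We first show that $\widehat U^{\pm1}=I+J(U_\circ^{\pm1}-I)J^*$ are almost causal. The function $\ell$ has nonnegative Taylor coefficients, and $\beta\le1$. So the coefficients of $e^{\pm i\beta\ell}-1$ are dominated in modulus by those of $\beta(e^\ell-1)=2\beta\zeta/(1-\zeta)$. Hence

$$U_\circ^{\pm1}-I=\sum_{m\ge1}c_m^\pm\otimes S^m,$$

with $2\times2$ matrices $c_m^\pm$ of norm at most $2\beta$. Conjugation by $\Lambda^{1/2}$ multiplies the $m$th term by $r^{-m/2}$, so

$$\|\Lambda^{1/2}(U_\circ^{\pm1}-I)\Lambda^{-1/2}\|\le C\rho\,r^{-1/2}.$$

Direct integration gives $\|P_sJ\Lambda^{-1/2}\|^2\le s$ and $\|P_t^\perp J\Lambda^{1/2}\|^2\le1/t$. Therefore, for all $s,t>0$,

$$\|P_s(\widehat U^{\pm1}-I)P_t^\perp\|\le C\rho\,r^{-1/2}\sqrt{s/t}.\tag{22}$$

By Lemma 1, $\widehat U^*\widehat U=I+JFJ^*=U^*U$. So $O=U\widehat U^{-1}$ is orthogonal, and

$$O=U+U(\widehat U^{-1}-I),\qquad O^*=U^{-1}+(\widehat U-I)U^{-1}.$$

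Fix $0<\epsilon\le1$, and take blocks with respect to the intervals $[e^{j\epsilon},e^{(j+1)\epsilon})$, $j\in\mathbb Z$. Causality gives $P_sU=P_sUP_s$ and $U^{-1}P_t^\perp=P_t^\perp U^{-1}P_t^\perp$. Applying (22) with $s=e^{(j+1)\epsilon}$ and $t=e^{k\epsilon}$, we get for $j\le k$

$$\|(O-U)_{jk}\|+\|(O^*-U^{-1})_{jk}\|\le C\rho\,r^{-1/2}e^{-(k-j)\epsilon/2}.$$

For $j<k$ the blocks $U_{jk}$ and $(U^{-1})_{jk}$ vanish, so this bounds the blocks of $O$ on both sides of the diagonal. On the diagonal, (9) gives $\|U_{jj}-I\|\le C\rho\epsilon$. Summing over the block diagonals,

$$\|O-I\|\le C\rho\big(\epsilon+r^{-1/2}/\epsilon\big).$$

Take $\epsilon=r^{-1/4}$ and use $U-\widehat U=(O-I)\widehat U$. ∎

### F.4 Proof of Lemma 4

Let $f=\cos\beta\ell$. Since $|\operatorname{Im}\ell|<\pi/2$, we have $|f|\le2$ on the unit disc. Put

$$x_0=\frac\pi{2\beta}=\log N_\rho,\qquad w_0=\tanh\frac{x_0}2,\qquad w=\tanh\frac{x_0+1}2.$$

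Then $\ell(w_0)=x_0$, so $f(w_0)=0$.

We claim that $|f|\ge\beta/3$ on the circle $|\zeta|=w$. Write $\ell(\zeta)=x+iv$. From $\zeta=\tanh(\ell/2)$, the circle is given by $\cosh x=\cos v\,\cosh(x_0+1)$. Also $|f|^2=\cos^2\beta x+\sinh^2\beta v$. If $|v|\ge\frac12$, then $|f|\ge\beta/2$. If $|v|<\frac12$, then

$$\cosh x\ge\cos(\tfrac12)\cosh(x_0+1)\ge\cosh(x_0+\tfrac12).$$

In that case $|x|-x_0\in[\frac12,1]$, and $|f|\ge\sin(\beta/2)\ge\beta/3$. This proves the claim.

Let $S_\infty$ be the shift on $\ell^2(\{0,1,\dots\})$. Extend $E=T-f(S)$ by zeros and put $T_\infty=f(S_\infty)+E$. This operator is lower triangular, and its leading $n\times n$ corner is $T$. With $\Omega=\operatorname{diag}(w^j)_{j\ge0}$,

$$\Omega T_\infty=T_w\Omega,\qquad T_w=f(wS_\infty)+E_w,\qquad(E_w)_{jk}=w^{j-k}E_{jk}.$$

The matrix $E_\zeta$ is a polynomial in $\zeta$, and it is unitarily conjugate to $E$ when $|\zeta|=1$. By the maximum principle, $\|E_w\|\le\beta/20$. The operator $f(wS_\infty)$ is multiplication by $f(w\zeta)$ on the Hardy space, so it is bounded below by $\beta/3$. Hence $T_w$ is bounded below by $\beta/4$, and $T_w^*$ has a right inverse of norm at most $4/\beta$.

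The vector $q=((w_0/w)^j)_{j\ge0}$ satisfies $f(wS_\infty)^*q=f(w_0)q=0$. Thus $\|T_w^*q\|\le\beta\|q\|/20$. Using the right inverse, we find $q'$ with $T_w^*q'=0$ and $\|q'-q\|\le\|q\|/5$. Put $h=\Omega q'$, so that $T_\infty^*h=0$. We have

$$\frac{\|\Omega q\|^2}{\|q\|^2}=\frac{1-w_0^2/w^2}{1-w_0^2}\ge1-\frac{\cosh^2(x_0/2)}{\cosh^2((x_0+1)/2)}\ge\tanh^2\tfrac12>0.46^2 .$$

It follows that $\|h\|\ge\|q\|/4$.

Split $h=(h',h'')$ after its first $n$ coordinates. Then $\|h''\|\le w^n\|q'\|\le5w^n\|h\|$. The first $n$ rows of $T_\infty^*h=0$ give $\|T^\top h'\|\le2\|h''\|$. Therefore

$$(1-5w^n)\|h\|\le\|h'\|\le10\,w^n\|T^{-1}\|\,\|h\|,$$

that is, $10\|T^{-1}\|+5\ge w^{-n}$. Finally,

$$\log\frac1w\ge1-w=\frac{2}{1+e^{x_0+1}}\ge\frac1{eN_\rho}.\qquad∎$$
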